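\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\inj}{inj}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Recovering a Riemannian metric from one bit\\ of ordinal information per pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a Riemannian manifold of dimension at least two and of bounded geometry, suppose that we only know the function
\[
(x,y)\mapsto \mathbf 1_{d(x,y)\le r(x)},
\]
where the unknown radius $r$ is small and slowly varying, but fixed. We show that this determines $d$ exactly, up to a constant factor. On a closed manifold, the same holds for all constant radii below the injectivity radius, with at most countably many exceptions. This gives a Riemannian Beckman--Quarles theorem for bijections.

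As an application, we recover an unknown smooth manifold, the sampling density and all distances between $n$ sample points from the unweighted $k$-nearest neighbor graph, with $k$ a small fixed fraction of $n$. The error is $n^{-1/2+o(1)}$ in every dimension.
\end{abstract}

\section{Introduction}

Given $n$ objects, it is often easier to compare their distances than to measure them. Non-metric multidimensional scaling, or ordinal embedding, looks for the geometry of the objects from such comparisons \cite{shepard,kruskal}.

A common summary of these comparisons is the unweighted $k$-nearest neighbor graph. It records, for each ordered pair $(x,y)$, the single bit
\begin{equation}\label{eq:bit}
\mathbf 1_{d(x,y)\le r(x)},
\end{equation}
where $r(x)$ is the distance from $x$ to its $k$-th neighbor. The radius $r(x)$ is not recorded, and neither is the order of the neighbors. One could expect \eqref{eq:bit} to describe the space only at scales larger than $r$. We prove that on a manifold it determines the metric at all scales.

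\subsection{Previous results in Euclidean space}

When all comparisons are known, Kleindessner and von Luxburg \cite{KL} proved that ordinal embedding in $\R^m$ is consistent, and Arias-Castro \cite{AC} gave rates. Unweighted nearest neighbor graphs in Euclidean domains are studied in \cite{LA,TL,HSJ}, and graph distances in \cite{AL,ACPV}. Consistency in these works on graphs requires the radius to tend to zero.

For a fixed radius, the model result is the theorem of Beckman and Quarles \cite{BQ}: for $m\ge2$, a map of $\R^m$ to itself that preserves the unit distance is an isometry. Its proof relies on rigid configurations of unit segments, which are not available on a general manifold.

\subsection{Non Euclidean setting}

Our starting point is the work of Le Gouic \cite{LG}. He showed that all the comparisons $d(w,x)\le d(y,z)$ determine a geodesic metric up to a constant factor. From these comparisons he built an estimate with error $(\log n/n)^{1/m}\log n$ for $n$ random points in dimension $m$. His motivation was to understand what an unweighted nearest neighbor graph reveals about an unknown manifold, and he treated full ordinal information as an easier version of that question.

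Unknown manifolds have since been recovered from random graphs and noisy distances \cite{FMR,HJM25,HJM26}, at rates of the form $n^{-c/m}$. There, the mean of an observation is a strictly monotone function of the distance, at least near zero, which excludes \eqref{eq:bit}. For graphs of vanishing radius, see \cite{DGM}.

On the geometric side, Mainkar and Schmidt \cite{MS} conjectured that a self-map of a complete Riemannian manifold of dimension at least two is an isometry as soon as it preserves one distance below the convexity radius. They proved cases of this conjecture under additional assumptions, such as two-point homogeneity or the preservation of two rationally independent distances.

To our knowledge, it was not known whether \eqref{eq:bit} determines a general closed manifold, even for constant $r$. We prove that it does when $r$ is small and slowly varying. The estimate that follows has no bias due to the radius, so the exponent of its rate does not depend on the dimension.

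We do not settle the whole conjecture of \cite{MS}. Our maps are bijections that preserve the distance in both directions, and a countable set of radii, bounded away from zero, is left open.

\subsection{Plan of the paper}

Section \ref{sec:unique} derives the uniqueness theorems from a regularity result and a stability result. Section \ref{sec:estimate} defines an estimate from the nearest neighbor graph and bounds its error. Section \ref{sec:stat} treats random samples. The remaining proofs are in Section \ref{sec:proofs}.

\section{Uniqueness of the metric}\label{sec:unique}

Unless stated otherwise, manifolds are smooth, connected, complete, without boundary, and of the same dimension $m\ge2$. We write $d$ for the distance of $(M,g)$, $\inj(M)$ for its injectivity radius and $B(x,t)$ for closed balls. Objects attached to a second manifold $(M',g')$ carry a prime.

\begin{definition}
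A \emph{radius function} on $M$ is a positive $C^1$ function $r$ such that $\sup r<\inj(M)$ and $|\nabla r|\le1/2$. We set
\[
\Phi(x,y)=d(x,y)-r(x),\quad B(x)=B(x,r(x)),\quad S(x)=\partial B(x),\quad \Sigma=\{\Phi=0\}\subset M\times M.
\]
The function $r$ is \emph{$\delta$-small} if $|\nabla r|\le\delta$ and, for some $\ell>0$,
\[
|\mathrm{sec}_M|\le\ell^{-2},\qquad \inj(M)\ge\ell,\qquad r\le\delta\ell .
\]
Given radius functions $r$ on $M$ and $r'$ on $M'$, a bijection $f:M\to M'$ is \emph{ball preserving} if
\[
d(x,y)\le r(x)\iff d'(f(x),f(y))\le r'(f(x))\qquad\text{for all }x,y\in M.
\]
\end{definition}

No continuity is assumed on $f$, and no relation is assumed between $r$ and $r'$.

\begin{theorem}\label{thm:unique}
There is $\delta_0>0$, depending only on $m$, with the following property. If $r$ and $r'$ are $\delta_0$-small and $f:M\to M'$ is ball preserving, then there is $c>0$ such that $d'(f(x),f(y))=c\,d(x,y)$ for all $x,y\in M$.
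\end{theorem}

For constant radii, smallness can almost always be dropped.

\begin{theorem}\label{thm:const}
For every closed manifold $M$, there is an at most countable set $\mathcal E$ with the following property. If $r=r'$ is a constant outside $\mathcal E$ and $r<\min(\inj(M),\inj(M'))$, then every ball preserving bijection $M\to M'$ is an isometry. If $M$ has negative curvature, $\mathcal E$ is empty.
\end{theorem}

\begin{corollary}\label{cor:BQ}
Let $M$ be closed. For all $r<\inj(M)/2$ outside an at most countable set that is bounded away from $0$, every bijection $f$ of $M$ such that $d(x,y)=r\iff d(f(x),f(y))=r$ is an isometry.
\end{corollary}

The proofs use two propositions. For a $C^1$ diffeomorphism $f:M\to M'$, set $\kappa(x)=r'(f(x))/r(x)$, and let $u$ be the function $\Phi'(f(x),f(y))$ restricted to the hypersurface $\Sigma$. The \emph{distortion} and the \emph{defect} of $f$ are
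\[
\eta(f)=\sup_{x\in M}\ \sup_{y\in B(x)}\ \sup_{0\ne v\in T_yM}\left|\log\frac{|Df(v)|_{g'}}{\kappa(x)|v|_g}\right|,
\qquad
\Delta(f)=\sup_{(x,y)\in\Sigma}\frac{|u|+r(x)|\nabla u|}{r'(f(x))},
\]
where $\nabla u$ is the gradient along $\Sigma$. Both are unchanged when $(d,r)$ or $(d',r')$ is multiplied by a constant. If $f$ is ball preserving, then $\Delta(f)=0$.

\begin{proposition}[Regularity]\label{prop:reg}
\begin{enumerate}
\item A ball preserving bijection is a $C^1$ diffeomorphism. It is smooth if $r$ and $r'$ are smooth.
\item For every $\eps>0$ there is $\delta=\delta(m,\eps)>0$ such that $\eta(f)\le\eps$ whenever $f$ is ball preserving and $r,r'$ are $\delta$-small.
\end{enumerate}
\end{proposition}

\begin{proposition}[Stability]\label{prop:stab}
There are $\delta_1>0$ and $C$, depending only on $m$, such that, if $r,r'$ are $\delta_1$-small, every $C^1$ diffeomorphism $f$ with $\eta(f)\le\delta_1$ satisfies
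\[
\eta(f)\le C\,\Delta(f).
\]
\end{proposition}

For $(x,y)\in\Sigma$, let $\xi\in T_x^*M$ and $\zeta\in T_y^*M$ be the unit covectors dual to the initial and final directions of the shortest path from $x$ to $y$. The first variation formula gives
\begin{equation}\label{eq:first}
\partial_x\Phi=-(\xi+Dr_x),\qquad \partial_y\Phi=\zeta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Take $\delta_0=\min(\delta_1,\delta(m,\delta_1))$. By Proposition \ref{prop:reg}, $f$ is a $C^1$ diffeomorphism with $\eta(f)\le\delta_1$. By Proposition \ref{prop:stab}, $\eta(f)=0$. Hence $\kappa$ is constant and $f^*g'=\kappa^2g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Let $\psi_t$ be the geodesic flow on the unit cotangent bundle $S^*M$. Call $\omega$ a frequency if $F\circ\psi_t=e^{i\omega t}F$ for all $t$ and some nonzero $F\in L^2(S^*M)$. Eigenfunctions of distinct frequencies are orthogonal, so there are at most countably many frequencies. Let $\mathcal E$ be the set of $r$ such that $2\pi j/r$ is a frequency for some integer $j\neq0$. In negative curvature the flow is mixing \cite{anosov}, so $\mathcal E$ is empty.

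By Proposition \ref{prop:reg}, $f$ is a smooth diffeomorphism, and we may assume that it is the identity of $M$. The functions $\Phi$ and $\Phi'$ both vanish on $\Sigma$, so their differentials are proportional there. By \eqref{eq:first}, $(\xi',\zeta')=\lambda(\xi,\zeta)$ for some $\lambda$, and therefore $|\xi|_{g'}=|\zeta|_{g'}$. In other words, the function $K(\xi)=|\xi|_{g'}$ on $S^*M$ satisfies $K\circ\psi_r=K$. Since $r\notin\mathcal E$, the functions
\[
\int_0^r e^{-2\pi ijt/r}K\circ\psi_t\,dt,\qquad j\ne0,
\]
vanish. Thus $K$ is invariant under the whole flow.

Let $c$ be the maximum or the minimum of $K$. It is attained along an entire orbit, which lies over a geodesic $\sigma$. On $T^*M$, the function $|\cdot|_{g'}-c|\cdot|_g$ has constant sign and vanishes on this orbit, so its differential vanishes there. Along the orbit, the Hamiltonian vector field of $|\cdot|_{g'}$ is then $c$ times that of $|\cdot|_g$. So $t\mapsto\sigma(ct)$ is a unit speed geodesic of $g'$.

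For $t=\min(r,r/c)$, the points $\sigma(0)$ and $\sigma(ct)$ are at distance $ct$ for $d$ and at distance $t$ for $d'$. One of these numbers equals $r$, hence both do, and $c=1$. Therefore $K\equiv1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BQ}]
We have $d(x,y)\le2r$ if and only if some point is at distance $r$ from both $x$ and $y$. To see the direct implication, let $\sigma$ be a unit speed geodesic with $\sigma(0)=x$ and $\sigma(d(x,y))=y$. Then $d(\sigma(r),y)\le r$, and so $d(\sigma(-r),y)\ge r$. The sphere of center $x$ and radius $r$ is connected, so it contains a point at distance $r$ from $y$.

Hence $f$ is ball preserving for the constant radius $2r$. Apply Theorem \ref{thm:unique} for small $r$, and Theorem \ref{thm:const} otherwise.
\end{proof}

\begin{remark}\normalfont
Theorem \ref{thm:unique} does not extend to the general geodesic spaces of \cite{LG}. On the line, $x\mapsto x+s\sin(2\pi x/r)$ is ball preserving for small $s$.

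It also fails for Finsler surfaces. On the round sphere, take $r=2\pi/j$ with $j$ a large integer. Choose a smooth even function $F$ on $S^*M$ that is invariant under $\psi_r$ but not under the flow, and let $\dot F$ be its derivative along the flow. The Hamiltonian flow $\chi_s$ of $|\xi|\dot F(\xi/|\xi|)$ commutes with $\psi_r$ and with $\xi\mapsto-\xi$. For small $s\ne0$, $|\chi_s(\xi)|$ is the dual norm of a reversible Finsler metric, not proportional to the round one. Its geodesic flow at time $r$ is $\chi_s^{-1}\psi_r\chi_s=\psi_r$, so it has the same balls of radius $r$.
\end{remark}

\section{Construction of an estimate of the metric}\label{sec:estimate}

We now observe a finite graph. Fix positive numbers $\Lambda_0,\Lambda_1,\dots$ Let $\cP$ be the class of triples $(M,g,\mu)$, where $(M,g)$ is a closed manifold of diameter $1$, $\mu=p\,\mathrm{vol}_g$ is a probability measure, and
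\[
\inj(M)\ge1/\Lambda_0,\qquad |\nabla^j\mathrm{Riem}|+|\nabla^j\log p|\le\Lambda_j\quad\text{for all }j\ge0.
\]
After rescaling, every closed manifold with a smooth positive density belongs to such a class. Fix also $\alpha\in(0,1)$ and set $k=\lceil\alpha n\rceil$.

\begin{definition}
A \emph{configuration} is an element $(M,g,\mu)$ of $\cP$ together with points $x_1,\dots,x_n\in M$. Its \emph{discrepancy} is
\[
\sup_{B_1,B_2}\Big|\frac1n\#\{i;\ x_i\in B_1\cap B_2\}-\mu(B_1\cap B_2)\Big|,
\]
where $B_1,B_2$ range over all closed balls. A \emph{$k$-nearest neighbor graph} of the configuration is a family of sets $N_1,\dots,N_n\subset\{1,\dots,n\}$ of size $k$ such that $d(x_i,x_l)\le d(x_i,x_{l'})$ whenever $l\in N_i$ and $l'\notin N_i$.
\end{definition}

\subsection{Main result}

Theorem \ref{thm:unique} suggests that any well distributed configuration with the right graph is close to the true one.

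\begin{definition}[Estimate]
Given $(N_i)_{i\le n}$, consider all configurations that admit it as a $k$-nearest neighbor graph. Choose one, denoted by $(\hat M,\hat g,\hat\mu,\hat x_1,\dots,\hat x_n)$, whose discrepancy is at most twice the infimum.
\end{definition}

The infimum is at least $1/n$, so this choice is possible. It depends only on the graph and on $\cP$. We make no claim about the cost of computing it.

\begin{theorem}\label{thm:main}
There is $\alpha_0>0$, depending only on $\cP$, such that the following holds for every $\alpha\le\alpha_0$ and $\gamma>0$. If a configuration has discrepancy $\eps\le\eps_0(\cP,\alpha,\gamma)$, then there is a diffeomorphism $f$ from $M$ to the estimate $\hat M$ built from its graph, such that
\[
\sup_M|f^*\hat g-g|_g+\sup_M|\hat p\circ f-p|+\max_i\hat d(f(x_i),\hat x_i)\le\eps^{1-\gamma}.
\]
\end{theorem}

\section{Applications to statistics}\label{sec:stat}

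Let now the points be an i.i.d.\ sample $X_1,\dots,X_n$ of law $\mu$, with $n\ge2$. The following bound is standard.

\begin{proposition}\label{prop:disc}
There is $C$, depending only on $\cP$, such that the discrepancy of the sample is at most $C\sqrt{\log n/n}$ with probability at least $1-1/n$.
\end{proposition}

All distances are at most $1$, so Theorem \ref{thm:main} and Proposition \ref{prop:disc} give the next statement.

\begin{corollary}\label{cor:stat}
For $\alpha\le\alpha_0$ and $\gamma>0$, there is $C$ such that, for every $(M,g,\mu)\in\cP$,
\[
\mathbb E\Big[\max_{i,l}\big|\hat d(\hat x_i,\hat x_l)-d(X_i,X_l)\big|+d_{GH}(\hat M,M)\Big]\le Cn^{-1/2+\gamma},
\]
where $d_{GH}$ is the Gromov--Hausdorff distance. For large $n$, with probability at least $1-1/n$, $\hat M$ is diffeomorphic to $M$, and the metric tensor and the density are recovered uniformly with error at most $n^{-1/2+\gamma}$.
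\end{corollary}

For $m\ge3$, this error is much smaller than the typical spacing $n^{-1/m}$ of the sample. For the density, the exponent $1/2$ is the parametric one, which cannot be improved even when $M$ is known and the points are observed. We do not claim that it is optimal for the distances. Unlike the bound of \cite{LG}, ours uses smoothness.

\section{Proofs}\label{sec:proofs}

Several proofs deal with a sequence of spaces. We omit its index and pass to subsequences freely.

We use the following consequence of the existence of harmonic coordinates \cite{JK}. If $|\mathrm{sec}_M|\le1$ and $\inj(M)\ge1$, each point is the center of a smooth chart, defined on a Euclidean ball of radius $c(m)$, in which $g_{ij}(0)=\delta_{ij}$ and $|\partial g_{ij}|\le C(m)$.

Take a sequence of $\delta$-small radius functions with $\delta\to0$, and base points $q$. Rescale $(d,r)$ so that $r(q)=1$, and dilate the chart at $q$ accordingly. We call the result a \emph{normalized chart}. These charts exhaust $\R^m$. On compact sets, $g$ converges to the Euclidean metric in $C^1$ and $r$ converges to $1$ in $C^1$. Shortest paths then converge in $C^1$ to straight segments. By \eqref{eq:first},
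\begin{equation}\label{eq:conv}
\Phi(x,y)\to|x-y|-1\quad\text{locally uniformly, and locally in $C^1$ off the diagonal.}
\end{equation}

\subsection{Proposition \ref{prop:reg}}

We need two lemmas. The first is a variant of \cite{BQ} for relations. The second is the argument behind the topological rigidity of webs, due to Dufour and Jean \cite{DJ}.

\begin{lemma}\label{lem:flat}
Let $\mathcal R\subset\R^m\times\R^m$ project onto both factors. Assume that, for all $(x,x')$ and $(y,y')$ in $\mathcal R$,
\[
|x-y|<1\implies|x'-y'|\le1,\qquad |x'-y'|<1\implies|x-y|\le1 .
\]
Then $\mathcal R$ is the graph of an isometry.
\end{lemma}

\begin{lemma}\label{lem:web}
Let $G,G'$ be $C^1$ functions of $m\ge2$ variables, none of whose first partial derivatives vanishes. Let $\phi_0,\dots,\phi_m$ be continuous monotone functions of one variable, and write $\phi(t)=(\phi_1(t_1),\dots,\phi_m(t_m))$. If $\phi_0\circ G=G'\circ\phi$ on an open cube, then $\phi$ is $C^1$ there, and
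\begin{equation}\label{eq:web}
\dot\phi_i(t_i)\,\frac{\partial_iG'(\phi(t))}{\partial_iG(t)}\quad\text{does not depend on }i\in\{1,\dots,m\}.
\end{equation}
If $G$ and $G'$ are smooth, so is $\phi$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
By subdividing segments we obtain, for every integer $j\ge1$,
\[
|x-y|<j\implies|x'-y'|\le j,\qquad |x-y|>j\implies|x'-y'|\ge j .
\]
Choose a partner $F(y)$ for each $y$. The map $F$ changes distances by at most $1$. Along a subsequence, the maps $y\mapsto F(jy)/j$ therefore converge locally uniformly to an orthogonal map $L$.

Take $(x,x'),(z,z')\in\mathcal R$ and set $w=x-z$, $w'=L^{-1}(x'-z')$. Let $e$ be a unit vector and $i$ an integer with $\langle w,e\rangle>i$. For a small fixed $s>0$ and large $j$, the point $y_j=x+(j-s)e$ satisfies $|y_j-x|<j$ and $|y_j-z|>j+i$. Hence
\[
|F(y_j)-z'|-|F(y_j)-x'|\ge i.
\]
Since $F(y_j)/j\to Le$, the left side tends to $\langle w',e\rangle$, so $\langle w',e\rangle\ge i$. Applying this to $(e,1)$ and to $(-e,-1)$ gives
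\[
\langle w,e\rangle>1\implies\langle w',e\rangle\ge1,\qquad \langle w,e\rangle<1\implies\langle w',e\rangle\le1.
\]
Suppose that $|w|>1$. By continuity, $\langle w',e\rangle=1$ for all unit vectors $e$ with $\langle w,e\rangle=1$. These vectors span $\R^m$ because $m\ge2$, so $w'=w$. Thus $x'-Lx=z'-Lz$ whenever $|x-z|>1$. Passing through a distant third point shows that $x'-Lx$ is constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:web}]
Fix $i\ge1$ and $t_i$. The monotone function $\phi_0$ is differentiable almost everywhere, and $G(t)$ covers an interval when another coordinate varies. We can thus fix the other coordinates so that $\phi_0$ is differentiable at $G(t)$. Since $\partial_iG'\ne0$, the equation can be solved for $\phi_i$, which is therefore differentiable at $t_i$.

So $\phi$ is differentiable everywhere, and then so is $\phi_0$ on the range of $G$. The quantity \eqref{eq:web} equals $\dot\phi_0(G(t))$. Now freeze all coordinates but $t_i$ and compare \eqref{eq:web} for $i$ and for another index. This gives an equation $\dot\phi_i=\Theta(t_i,\phi_i)$, where $\Theta$ is continuous, and smooth if $G$ and $G'$ are. The regularity of $\phi_i$ follows.
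\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
{\bf First step: continuity.}
Let $y\in B(x)\setminus\{x\}$, and let $\sigma$ be the unit speed geodesic from $x$ through $y$. The function $t-r(\sigma(t))$ is increasing and vanishes at some $t_0<\inj(M)$. Moreover $d(x,y)\le r(x)<2t_0$. For $t$ slightly larger than $t_0$, the ball $B(\sigma(t))$ therefore misses $x$ and contains $y$ in its interior.

Let $V$ be an open neighborhood of $x$. By compactness, $B(x)\setminus V$ is covered by finitely many balls $B(z_i)$ that miss $x$. Then $f(V)$ contains $B'(f(x))\setminus\bigcup_iB'(f(z_i))$, which is a neighborhood of $f(x)$. So $f$ is open, and by symmetry it is a homeomorphism. In particular $f(S(x))=S'(f(x))$.

\medskip\noindent{\bf Second step: pencils of spheres.}
Fix $q\in M$. Call $(x;b_1,\dots,b_{m-1})$ a \emph{pencil} at $q$ if $q,b_1,\dots,b_{m-1}$ lie on $S(x)$ and the $m$ covectors $\partial_x\Phi(x,q)$, $\partial_x\Phi(x,b_l)$ are independent. By the implicit function theorem,
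\[
\Gamma=\{z;\ \Phi(z,b_1)=\dots=\Phi(z,b_{m-1})=0\}
\]
is a curve near $x$, and each $y$ near $q$ lies on $S(z)$ for exactly one $z\in\Gamma$ near $x$. Choose a coordinate on $\Gamma$ that vanishes at $x$, and let $\tau(y)$ be the coordinate of this $z$. The function $\tau$ is as regular as $r$, and $D\tau(q)$ is a nonzero multiple of $\partial_y\Phi(x,q)$.

Suppose that the image of the pencil under $f$ is a pencil at $f(q)$. Then $f$ maps $\Gamma$ into $\Gamma'$, near $x$. In coordinates this is a continuous injective function $\phi$, hence a monotone one, and
\begin{equation}\label{eq:tau}
\tau'\circ f=\phi\circ\tau\quad\text{near }q .
\end{equation}

\medskip\noindent{\bf Third step: differentiability.}
The map $x\mapsto\partial_y\Phi(x,q)$ is a homeomorphism from $\{x;\ q\in S(x)\}$ onto the unit sphere of $T^*_qM$. The tuples $(x_0,\dots,x_m)$ for which any $m$ of the covectors $\partial_y\Phi(x_i,q)$ are independent thus form a dense open set. The same is true in $M'$. As $f$ is a homeomorphism, we can choose a tuple that has this property and whose image also has it.

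For fixed $x_i$, formula \eqref{eq:first} shows that $b\mapsto\partial_x\Phi(x_i,b)$ is a homeomorphism from $S(x_i)$ onto a sphere that surrounds the origin. By the same argument, $x_i$ can be completed to a pencil whose image is a pencil.

We obtain functions $\tau_i,\tau_i',\phi_i$ for $0\le i\le m$. The maps $T=(\tau_1,\dots,\tau_m)$ and $T'=(\tau_1',\dots,\tau_m')$ are charts at $q$ and $f(q)$. The functions $G=\tau_0\circ T^{-1}$ and $G'=\tau_0'\circ T'^{-1}$ have nonvanishing partial derivatives near $0$. By \eqref{eq:tau}, with the notation of Lemma \ref{lem:web},
\[
f=T'^{-1}\circ\phi\circ T,\qquad \phi_0\circ G=G'\circ\phi .
\]
That lemma shows that $f$ is $C^1$ near $q$, and smooth if $r,r'$ are. The same holds for $f^{-1}$, which proves the first assertion.

\medskip\noindent{\bf Fourth step: small distortion.}
Take a sequence with $\delta\to0$ and arbitrary base points $q$. Work in normalized charts at $q$ and $f(q)$. For an integer $R$, each point with $|x|\le R$ is eventually joined to $0$ by a chain of $2R$ steps with $x_{i+1}\in B(x_i)$. The image chain has steps of length at most $2$, so $|f(x)|\le4R$. The same holds for $f^{-1}$.

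The graphs of $f$ therefore converge locally in Hausdorff distance to a set $\mathcal R$ that projects onto both factors. By \eqref{eq:conv}, Lemma \ref{lem:flat} applies to $\mathcal R$. After an orthogonal change of the second chart, $f\to\mathrm{id}$ locally uniformly.

Let $e_1,\dots,e_m$ be the standard basis and $e_0=m^{-1/2}(1,\dots,1)$. For each $i$, complete $e_i$ to an orthonormal basis with vectors $w_l$, and set $b_l=w_l-e_i$. Then $(-e_i;b_1,\dots,b_{m-1})$ is a pencil at $0$ for the limit function $|x-y|-1$. Repeat the second step with the points $b_l$ in $M$ and $f(b_l)$ in $M'$, with centers near $-e_i$, and with the coordinate $\langle z+e_i,e_i\rangle$ on both curves.

By \eqref{eq:conv}, the implicit function theorem applies on neighborhoods that do not depend on the index of the sequence. There, $\tau_i$ and $\tau_i'$ converge in $C^1$ to the same function, whose differential at $0$ is $e_i$, and $\phi_i\to\mathrm{id}$ uniformly. So $G$ and $G'$ have the same $C^1$ limit, with positive partial derivatives on a small cube.

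Now \eqref{eq:web} gives $\dot\phi_i(t)=(1+o(1))\dot\phi_l(0)$ for $l\ne i$, uniformly in small $t$. Since $\phi_i\to\mathrm{id}$, this forces $\dot\phi_i\to1$. Hence $Df(0)\to I$.

The base points were arbitrary, so $|Df(v)|_{g'}/(\kappa(y)|v|_g)\to1$ uniformly in $y\in M$ and $v\in T_yM$. Finally, for $y\in B(x)$, both $r(y)/r(x)$ and $r'(f(y))/r'(f(x))$ lie in $[1-\delta,1+\delta]$. Thus $\kappa(y)/\kappa(x)\to1$ uniformly, and $\eta(f)\to0$.
\end{proof}

\subsection{Proposition \ref{prop:stab}}

We argue by rescaling and contradiction, as in Simon's proof of Schauder estimates \cite{simon}. The limit problem is linear and is solved by the following lemma.

\begin{lemma}\label{lem:fourier}
Let $(a_x)_{x\in\R^m}$ be a continuous field of symmetric bilinear forms, with at most linear growth. If $\int_0^1a_{x+te}(e,e)\,dt=0$ for all $x$ and all unit vectors $e$, then $a=0$.
\end{lemma}

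\begin{proof}[Proof of Lemma \ref{lem:fourier}]
The Fourier transform $\hat a$ is a tempered distribution, and for each $e$,
\[
\Big(\int_0^1\exp(it\langle\omega,e\rangle)\,dt\Big)\,\hat a_\omega(e,e)=0 .
\]
Fix $\omega_0$. The first factor is nonzero at $\omega_0$ for an open set of unit vectors $e$. This set is not empty, since it contains those orthogonal to $\omega_0$. It therefore contains finitely many vectors $e$ such that the values $a(e,e)$ determine a symmetric form $a$. So $\hat a$ vanishes near every $\omega_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
If the statement fails, there is a sequence with $\delta\to0$, $0<\eta=\eta(f)\to0$ and $\Delta(f)=o(\eta)$. Transport $g',d',r',\Phi'$ to $M$ by $f$. Then $g'$ is a continuous Riemannian metric on $M$. On $B(x)$ we have $d'(x,\cdot)\le e^\eta r'(x)<\inj(M')$, so $d'$ is $C^1$ near every pair $(x,y)$ with $y\in B(x)\setminus\{x\}$.

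Choose $q$ such that the supremum defining $\eta$, restricted to $x=q$, is at least $\eta/2$. Rescale so that $r(q)=r'(q)=1$, and use the normalized chart of $g$ at $q$. All error terms below are uniform on compact sets.

\medskip\noindent{\bf First step: bounds.}
Define the field of symmetric forms $a$ by
\[
g'=g+2\eta\,a .
\]
For $y\in B(x)$ we have $|\log\kappa(y)-\log\kappa(x)|\le2\eta$, and $\kappa(0)=1$. Following chains from $0$ gives, with an absolute constant $C$,
\begin{equation}\label{eq:abound}
\limsup\sup_{|x|\le R}|a_x|\le C(1+R),\qquad \liminf\sup_{|x|\le2}|a_x|\ge1/2 .
\end{equation}
The second inequality comes from the choice of $q$.

\medskip\noindent{\bf Second step: a pointwise relation.}
Let $(x,y)\in\Sigma$ and $e=(y-x)/|y-x|$. By \eqref{eq:conv}, $\xi=e+o(1)$ and $\zeta=e+o(1)$. For any covector $\omega=e+o(1)$, the dual norms satisfy
\begin{equation}\label{eq:dual}
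|\omega|_{g'}=|\omega|_g-\eta\,a(e,e)+o(\eta).
\end{equation}
The differential of $\Phi'$ along $\Sigma$ is $o(\eta)$. Hence $D\Phi'=\lambda D\Phi+o(\eta)$ on $\Sigma$, for a continuous function $\lambda$. Setting $\beta=D(r'-r)_x$, we get from \eqref{eq:first}
\begin{equation}\label{eq:cov}
\zeta'=\lambda\zeta+o(\eta),\qquad \xi'=\lambda\xi+(\lambda-1)Dr_x-\beta+o(\eta),
\end{equation}
where $|\xi'|_{g'}=|\zeta'|_{g'}=1$.

The first equation gives $|\lambda|=1+O(\eta)$. The maximum of $d'(x,\cdot)$ on $B(x)$ is attained on $S(x)$, and $\lambda>0$ at that point. As $S(x)$ is connected, $\lambda>0$ on all of it. By \eqref{eq:dual},
\[
\lambda=1+\eta\,a_y(e,e)+o(\eta).
\]
The second equation of \eqref{eq:cov} now gives $|\xi-\beta|_g=1+O(\eta)$. Every unit covector $\xi$ at $x$ comes from some $y\in S(x)$. Taking $\xi$ opposite to $\beta$ shows that $|\beta|=O(\eta)$. Since $|Dr|\le\delta\to0$, we can expand the same equation by \eqref{eq:dual} and find
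\[
1=\lambda-\beta(e)-\eta\,a_x(e,e)+o(\eta).
\]
Comparing the two expressions of $\lambda$ yields
\[
a_y(e,e)=a_x(e,e)+\beta(e)/\eta+o(1).
\]
For fixed $x$, the right side is, up to $o(1)$, a polynomial in $e$ with bounded coefficients. Since $a$ is also bounded, we conclude that
\begin{equation}\label{eq:sphere}
|a_y(e,e)-a_b(e,e)|\le C|y-b|+o(1)\qquad\text{for all }y,b\in S(x),
\end{equation}
where $C$ depends only on the compact set that contains $x$.

\medskip\noindent{\bf Third step: compactness.}
Let $y_1$ and $y_2$ be points that depend on the index and tend to the same limit $y$. We claim that $a_{y_1}-a_{y_2}\to0$.

Fix a unit vector $e$, and a point $b\ne y$ close to $y$ on the Euclidean unit sphere of center $x=y-e$. The vectors $y-x$ and $b-x$ are independent. By \eqref{eq:conv} and the implicit function theorem, there are centers $x_1,x_2\to x$ such that $S(x_i)$ contains both $y_i$ and $b$. Applying \eqref{eq:sphere} to these two spheres gives
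\[
\limsup|a_{y_1}(e,e)-a_{y_2}(e,e)|\le2C|y-b| .
\]
Letting $b\to y$ proves the claim.

By the Arzel\`a--Ascoli argument, $a$ converges locally uniformly to a continuous field $a^\infty$. By \eqref{eq:abound}, $a^\infty$ is nonzero and has at most linear growth.

\medskip\noindent{\bf Fourth step: the limit equation.}
Fix $x\in\R^m$ and a unit vector $e$, and take $y\in S(x)$ with $y\to x+e$. Let $\sigma$ be a shortest path from $x$ to $y$ for either $g$ or $g'$, parametrized by $g$-length. Its Euclidean length tends to $1$, so $\int|\dot\sigma-e|^2\to0$. Therefore
\[
\mathrm{length}_{g'}(\sigma)-\mathrm{length}_g(\sigma)=\eta\,J(x,e)+o(\eta),\qquad J(x,e)=\int_0^1a^\infty_{x+te}(e,e)\,dt .
\]
The two choices of $\sigma$ bound $d'(x,y)-d(x,y)$ from above and from below, so this difference is $\eta J(x,e)+o(\eta)$. Since $\Phi'(x,y)=o(\eta)$, it is also $r'(x)-r(x)+o(\eta)$.

Thus $J(x,e)=J(x)$ does not depend on $e$, and $J(0)=0$. Reversing the segment shows that $J(x+e)=J(x)$. Any two points of $\R^m$ are joined by a chain of unit steps, because $m\ge2$. So $J\equiv0$, and Lemma \ref{lem:fourier} gives $a^\infty=0$, a contradiction.
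\end{proof}

\subsection{Main theorem \ref{thm:main}}

For $(M,g,\mu)\in\cP$, define $r(x)$ by $\mu(B(x,r(x)))=\alpha$, and set
\[
K(x,z)=\mu(B(x)\cap B(z)).
\]
We use three lemmas. The last one is a standard sampling inequality, see \cite{NWW}.

\begin{lemma}\label{lem:radius}
There is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and all elements of $\cP$, the function $r$ is smooth and $\min(\delta_0,1/4)$-small. It depends continuously on $(g,p)$ in the $C^\infty$ topology.
\end{lemma}

\begin{lemma}\label{lem:chart}
Let $\alpha\le\alpha_0$ and $q\in M$. There are $z_1,\dots,z_m\in M$ such that $x\mapsto(K(x,z_l))_{l\le m}$ is a smooth chart near $q$. On a fixed neighborhood of $q$, it depends continuously on $(g,p,z_1,\dots,z_m)$ in the $C^\infty$ topology.
\end{lemma}

\begin{lemma}\label{lem:sampling}
For a closed Riemannian manifold of any dimension and an integer $s\ge2$, there is $C$ with the following property. If $\rho\le1/C$ and $|u|\le t$ on a $\rho$-dense set, then
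\[
\sup|u|+\rho\sup|\nabla u|\le C\big(t+\rho^s\|u\|_{C^s}\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:radius}]
Integrating in normal coordinates gives $\mu(B(x,t))=t^mU(x,t)$ for $t\le t_0(\cP)$. The function $U$ is smooth and depends continuously on $(g,p)$. Moreover $\log U$ and its first derivatives are bounded uniformly over $\cP$. Apply the implicit function theorem to $m\log r+\log U(x,r)=\log\alpha$. It gives the regularity of $r$, and the bounds $r\le C\alpha^{1/m}$ and $|\nabla r|\le Cr$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chart}]
If $S(q)$ and $S(z)$ are tangent at a point, this point lies on a geodesic through $q$ and $z$. So the two spheres are transverse when $|r(q)-r(z)|<d(q,z)<r(q)+r(z)$. Near such a pair $(q,z)$, the function $K$ is smooth and depends continuously on the data. By \eqref{eq:first},
\[
\partial_xK(q,z)=\int_{S(q)\cap B(z)}(\xi+Dr_q)\,p\,d\mathrm{area}.
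\]
Move $z$ along the geodesic from $q$ with initial covector $\xi_0$, towards the position where the two balls are externally tangent. The domain of integration shrinks to a point, so the direction of $\partial_xK(q,z)$ tends to that of $\xi_0+Dr_q$. Every direction is of this form, since $|Dr_q|<1$. We can thus choose $m$ points $z_l$ with independent differentials.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
Work in a chart, on the ball of radius $L\rho$ around a given point. Let $P$ be the Taylor polynomial of $u$ of degree $s-1$ at that point. By equivalence of norms on polynomials, $L\rho\sup|\nabla P|\le C_s\sup|P|$ on this ball. Comparing each point with a nearby point of the dense set gives
\[
\sup|P|\le t+C(L\rho)^s\|u\|_{C^s}+(C/L)\sup|P|,
\]
with $C$ independent of $L$. Take $L$ large enough to absorb the last term. The result follows, since $u$ and $P$ have the same value and gradient at the center.
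\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The estimate has the same graph as the true configuration and at most twice its discrepancy. So consider a sequence of pairs of configurations with a common graph $(N_i)$ and with discrepancies at most $\eps\to0$. Fix $0<\theta<1/(m+1)$. We show that, along a subsequence, the error in the statement is $O(\eps^{1-(2m+1)\theta})$. As $\theta$ is arbitrary, the theorem follows by contradiction.

We use the Cheeger--Gromov compactness theorem \cite{petersen}: closed manifolds with bounded diameter, injectivity radius bounded below and bounds on all derivatives of the curvature form a precompact set in the $C^\infty$ topology, up to diffeomorphisms. We may therefore assume that $M$ and $M'$ are fixed, and that $(g,p)$ and $(g',p')$ converge smoothly to elements of $\cP$. Limits carry the subscript $\infty$. Constants may depend on them.

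\medskip\noindent{\bf First step: what the graph measures.}
A ball centered at $x_i$ with measure less than $\alpha-\eps$ contains fewer than $k$ of the points. One with measure at least $\alpha+\eps$ contains at least $k$. Hence, for some $C_1$,
\begin{equation}\label{eq:graph}
\Phi(x_i,x_l)<-C_1\eps\implies l\in N_i\implies\Phi(x_i,x_l)\le C_1\eps ,
\end{equation}
and the same holds in $M'$. It follows that $\#(N_i\cap N_l)/n=K(x_i,x_l)+O(\eps)$, and so
\begin{equation}\label{eq:K}
|K(x_i,x_l)-K'(x_i',x_l')|\le C\eps\qquad\text{for all }i,l.
\end{equation}

\medskip\noindent{\bf Second step: the limits agree.}
The sets $\{(x_i,x_i');\ i\le n\}$ converge in Hausdorff distance to a compact set $\mathcal R$ that projects onto $M$ and $M'$. Suppose that $(x,y')$ and $(x,z')$ belong to $\mathcal R$. By \eqref{eq:K}, $K'_\infty(y',z')=\alpha$, so $B'_\infty(y')=B'_\infty(z')$. Extending the geodesic from $z'$ through $y'$ gives $d'_\infty(y',z')+r'_\infty(y')\le r'_\infty(z')$. Together with the symmetric inequality, this gives $y'=z'$. The roles of $M$ and $M'$ can be exchanged, so $\mathcal R$ is the graph of a homeomorphism.

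By \eqref{eq:graph}, this homeomorphism sends the interior of $B_\infty(x)$, and hence its closure, into the corresponding ball of $M'$. The same holds for its inverse, so it is ball preserving. By Theorem \ref{thm:unique}, and since both diameters equal $1$, it is an isometry.

Use this isometry to identify $M'$ with $M$. Then $g'_\infty=g_\infty$ and $\max_id(x_i,x_i')\to0$. The two limit measures give the same mass to every ball, so $p'_\infty=p_\infty$.

\medskip\noindent{\bf Third step: a smooth matching.}
Fix $q\in M$ and take $z_1,\dots,z_m$ from Lemma \ref{lem:chart}, applied to the limit. Choose indices $i_l$ with $x_{i_l}\to z_l$. Near $q$, the maps
\[
\Psi=(K(\cdot,x_{i_l}))_{l\le m},\qquad \Psi'=(K'(\cdot,x'_{i_l}))_{l\le m}
\]
converge smoothly to the same chart. So $f_q=\Psi'^{-1}\circ\Psi$ converges smoothly to the identity on a fixed neighborhood of $q$. By \eqref{eq:K}, $d(f_q(x_i),x_i')\le C\eps$ for all $x_i$ in this neighborhood.

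Cover $M$ by finitely many such neighborhoods. Embed $M$ in a Euclidean space, average the maps $f_q$ with a fixed partition of unity, and project back to $M$. The resulting map $f$ converges smoothly to the identity, so it is eventually a diffeomorphism, and $d(f(x_i),x_i')\le C\eps$ for all $i$.

Pull the second configuration back by $f$. The smooth convergence is preserved, and we now have
\begin{equation}\label{eq:match}
\max_id(x_i,x_i')\le C\eps .
\end{equation}

\medskip\noindent{\bf Fourth step: the defect is small.}
Set $\rho=\eps^\theta$ and $t=\eps\rho^{-m}$, so that $\eps=o(t)$ and $t=o(\rho)$. Let $(x,y)\in\Sigma$. Since $\eps=o(\rho^m)$, some $x_i$ is within $\rho$ of $x$. Take $y_1\in S(x_i)$ within $C\rho$ of $y$. The set
\[
\{z\in B(y_1,\rho);\ C_1\eps<\Phi(x_i,z)\le t\}
\]
is the difference of two intersections of two balls. Its measure is at least $ct\rho^{m-1}>2\eps$, so it contains a point $x_l$. By \eqref{eq:graph}, $l\notin N_i$. By \eqref{eq:graph} for the second configuration and \eqref{eq:match}, $\Phi'(x_i,x_l)\ge-C\eps$.

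Move $x_l$ radially onto $S(x_i)$. This gives a point of $\Sigma$, within $C\rho$ of $(x,y)$, where $\Phi'\ge-Ct$. The inner side of the sphere gives in the same way a point where $\Phi'\le Ct$. By the intermediate value theorem, $|\Phi'|\le Ct$ on a $C\rho$-dense subset of $\Sigma$.

The hypersurfaces $\Sigma$ are parametrized by the unit tangent bundle of $g_\infty$, through maps that converge smoothly to an embedding. The functions $\Phi'$ are bounded in every $C^s$ near them. Lemma \ref{lem:sampling}, with $s\ge1/\theta$, gives
\[
\Delta(\mathrm{id})\le C\eps_1,\qquad\text{where }\eps_1=\eps^{1-(m+1)\theta}.
\]

\medskip\noindent{\bf Fifth step: conclusion.}
Since $\eta(\mathrm{id})\to0$, Proposition \ref{prop:stab} gives $\eta(\mathrm{id})\le C\eps_1$. Any two points are joined by a chain of boundedly many balls $B(x)$. So $g'$ is a constant multiple of $g$, up to a relative error $O(\eps_1)$. Both diameters equal $1$, hence
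\[
\sup_M|g'-g|_g\le C\eps_1 .
\]
By this bound and \eqref{eq:match}, the measures $\mu$ and $\mu'$ of a ball $B(x,\rho)$ are both within $C\eps_1$ of the proportion of points $x_i$ that it contains. The two volume forms differ by $O(\eps_1)$. So each such ball contains a point where $|p-p'|\le C\eps_1\rho^{-m}$. Lemma \ref{lem:sampling} gives
\[
\sup_M|p-p'|\le C\eps^{1-(2m+1)\theta}.
\]
Together with \eqref{eq:match}, these two bounds complete the proof.
\end{proof}

\subsection{Proposition \ref{prop:disc}}

\begin{proof}
By volume comparison, $M$ has a $1/n$-net with at most $Cn^m$ points, and every annulus of width $s$ has measure at most $Cs$. Each ball lies between two concentric balls, the smaller possibly empty, with center in the net and with radii in $\frac1n\mathbb Z$ that differ by at most $4/n$. Up to an error $C/n$, the discrepancy is therefore a maximum over at most $Cn^{2m+2}$ fixed sets. By Hoeffding's inequality, this maximum exceeds $s$ with probability at most $Cn^{2m+2}e^{-2ns^2}$. Take for $s$ a large multiple of $\sqrt{\log n/n}$.
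\end{proof}

\end{document}
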